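\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tm}{\times}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{On the structure of partially hyperbolic chain control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

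\begin{abstract}
Let $Q$ be a partially hyperbolic chain control set of a control-affine system with $\CC^1$ vector fields and compact convex control range on a compact manifold. Suppose that, for one constant control, the trajectories remaining in $Q$ fill a closed connected $\CC^1$ manifold $\Lambda$ whose tangent bundle is the center bundle. We prove that $Q$ is then isolated and that its lift is a trivial bundle with fiber $\Lambda$ over the space $\UC$ of control functions. The center dimension and the size of the control range are arbitrary. Without center bundle the hypothesis always holds, so the lift is a graph over $\UC$ with no isolation, accessibility or local controllability assumption. For a one-dimensional center we also show that a nonempty fiber without equilibria over a constant control is a single basic set, and that its existence forces all fibers to vary continuously.
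\end{abstract}

{\small {\bf Keywords:} Control-affine system; chain control set; partial hyperbolicity; normally hyperbolic manifold}

{\small \emph{AMS Subject Classification (2020)}: 93C10; 93B05; 37D10; 37D30}

\section{Introduction}

Under a small time-dependent forcing, a hyperbolic equilibrium turns into a unique nearby entire solution. More generally, a compact normally hyperbolic invariant manifold turns into a moving family of diffeomorphic manifolds \cite{Fen,HPS,Eld}. These statements are local in two respects: the forcing is small, and only trajectories close to the original invariant set are described. Control theory leads to a global form of the question.

On a compact Riemannian manifold $M$ without boundary, consider the system
\begin{equation*}
 \Sigma:\ \dot x(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC=L^\infty(\R,U),
\end{equation*}
where the $f_i$ are of class $\CC^1$ and $U\subset\R^m$ is nonempty, compact and convex. We give $\UC$ the weak$^*$-topology, in which it is compact and metrizable. The solutions $\varphi_{t,u}(x)=\varphi(t,x,u)$ and the shift $\theta_tu=u(t+\cdot)$ form the control flow $\Phi_t(u,x)=(\theta_tu,\varphi(t,x,u))$. Its chain recurrent components are the lifts
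\begin{equation*}
 \QC=\{(u,x):x\in Q(u)\},\qquad Q(u)=\{x\in M:\varphi(\R,x,u)\subset Q\},
\end{equation*}
of the chain control sets $Q$, see \cite{CKl}. One would like to know how much a single fiber $Q(u)$ reveals about $\QC$.

Kawan \cite[Thm.~3.4]{Ka2} proved that $\QC$ is the graph of a continuous map $\UC\to Q$ if $Q$ is uniformly hyperbolic without center bundle and several further conditions hold: $\QC$ is isolated, the vector fields are $\CC^\infty$ and satisfy the Lie algebra rank condition, and a local reachability condition holds at the equilibria of an interior control value. Hyperbolic chain control sets with a one-dimensional center go back to Colonius and Du \cite{CDu}, and the survey \cite[Sec.~IX]{Ka3} proposes to develop the theory for center bundles of dimension one and higher. The descriptions of $\QC$ known to us in that situation use algebraic structure. They concern invariant systems on flag manifolds \cite{BSM,DK2} and linear systems on Lie groups, where Ayala and Da Silva \cite{ADS} identified the lift of the bounded control set with the product of $\UC$ and a compact group. For nonlinear partially hyperbolic sets, even isolation and lower semicontinuity of $u\mapsto Q(u)$ are hypotheses in \cite{KDS}. In discrete time they are verified in \cite{Ka4} for hyperbolic sets and small control ranges.

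Here we obtain a structure theorem for arbitrary center dimension $k$. Let $Q$ be partially hyperbolic and let $u_0$ be a constant control.
\begin{itemize}
\item Suppose that $Q(u_0)$ contains a closed connected invariant $\CC^1$ manifold $\Lambda$ whose tangent bundle is the center bundle, and that no other orbit of $Q(u_0)$ tends to $\Lambda$ in backward time. Then $Q(u_0)=\Lambda$, the set $Q$ is isolated, every fiber is a $\CC^1$ manifold diffeomorphic to $\Lambda$, and $\QC\cong\UC\tm\Lambda$ (Theorem \ref{thm_main}).
\item For $k=0$ such a $\Lambda$ always exists. Hence Kawan's theorem holds with uniform hyperbolicity as its only hypothesis (Corollary \ref{cor_zero}).
\item If $k=1$ and $Q(u_0)$ is nonempty and free of equilibria, then $Q(u_0)$ is a basic set, $Q$ is isolated, and the fibers are nonempty and depend continuously on the control (Corollary \ref{cor_one}).
\end{itemize}

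From \cite{Ka2} we take the idea of deforming controls along segments. The shadowing lemma used there is not available with a general center bundle. Instead we work with controls that equal $u_0$ outside a bounded interval, and with their trajectories homoclinic to $\Lambda$. These form transverse intersections of stable and unstable manifolds, like the homoclinic manifolds in \cite{DLS}. The main points are that the intersections are compact, that they approximate all of $\QC$, and that their sheets stay apart as the interval grows. We also use two familiar devices, the Green's function of an exponential dichotomy \cite{Cop} and the replacement of the jumps of a chain by small additional inputs.

Section \ref{sec_tools} collects the invariant manifold theory that we need. Section \ref{sec_main} contains the structure theorem, and Section \ref{sec_entropy} applies it to invariance entropy.

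\section{Invariant manifolds for partially hyperbolic sets}\label{sec_tools}

Both $\varphi_{t,u}(x)$ and $\rmd\varphi_{t,u}(x)$ are continuous in $(t,u,x)$, see \cite[Thm.~1.1]{Ka1}. We call a compact $\Phi$-invariant set $\KC$ \emph{partially hyperbolic} if it carries a continuous invariant splitting
\begin{equation*}
 T_xM=E^-_p\oplus E^0_p\oplus E^+_p,\qquad p=(u,x)\in\KC,
\end{equation*}
of constant dimensions, and there are $C,\lambda>0$ with the following property. For $t\ge0$, $A=\rmd\varphi_{t,u}(x)$ and unit vectors $\xi^i\in E^i_p$,
\begin{enumerate}
\item[(H1)] $|A\xi^-|\le C\rme^{-\lambda t}$ and $|A\xi^+|\ge C^{-1}\rme^{\lambda t}$,
\item[(H2)] $|A\xi^-|\le C\rme^{-\lambda t}|A\xi^0|$ and $|A\xi^0|\le C\rme^{-\lambda t}|A\xi^+|$.
\end{enumerate}
Any of the three bundles may be trivial. We write $k=\dim E^0$ and denote the projections of the splitting by $P^-,P^0,P^+$. For $k=0$ this is uniform hyperbolicity without center bundle. By the cone criterion, which involves only the continuous linear cocycle $\rmd\varphi$, the splitting extends to a partially hyperbolic splitting on every larger compact invariant set in a sufficiently small neighborhood of $\KC$ (cf.~\cite[App.~B]{BDV}).

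The first lemma is a form of the strong stable manifold theorem. We include the classical sequence space proof.

\begin{lemma}\label{lem_ss}
Let $p=(u,x)$ belong to a partially hyperbolic set. There is a $\CC^1$ disk $D^-\ni x$ with $T_xD^-=E^-_p$ such that $d(\varphi_{t,u}(y),\varphi_{t,u}(x))\to0$ as $t\to\infty$ for all $y\in D^-$.
\end{lemma}

\begin{proof}
We may assume $E^-\ne0$. For $\tau>0$ let $x_n=\varphi(n\tau,x,u)$ and $F_n=\exp_{x_{n+1}}^{-1}\circ\,\varphi_{\tau,\theta_{n\tau}u}\circ\exp_{x_n}$. Put $A_n=\rmd F_n(0)$ and $a_n=\|A_n|_{E^-}\|$. If $\tau$ is large, then $a_n\le1/4$ and $|A_n\xi|\ge4a_n|\xi|$ on $E^0\oplus E^+$. Define $\omega_0=1$ and $\omega_{n+1}=2a_n\omega_n$. Let $X$ be the Banach space of sequences $\xi_n\in T_{x_n}M$, $n\ge0$, with norm $\sup|\xi_n|/\omega_n$. The map
\begin{equation*}
 F(\xi)=\bigl(P^-\xi_0,\ \xi_1-F_0(\xi_0),\ \xi_2-F_1(\xi_1),\ldots\bigr)
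\end{equation*}
sends a neighborhood of $0$ into $\{\eta\in X:\eta_0\in E^-_p\}$. It is $\CC^1$, because $\inf a_n>0$ and the $\rmd F_n$ are equicontinuous. In the weighted norms, $A_n|_{E^-}$ and $(A_n|_{E^0\oplus E^+})^{-1}$ have norm at most $1/2$. Solving forward on $E^-$ and backward on $E^0\oplus E^+$ shows that $\rmd F(0)$ is invertible. For small $\eta_0\in E^-_p$ let $\xi=F^{-1}(\eta_0,0,0,\ldots)$. The points $\exp_x\xi_0$ form the required disk, since $\omega_n\to0$.
\end{proof}

Now let $\psi$ be the flow of a $\CC^1$ vector field on $M$. For a compact invariant set $\Lambda$, we denote by $W^s(\Lambda)$ and $W^u(\Lambda)$ the sets of points whose orbits tend to $\Lambda$ in forward and backward time. We consider nonempty partially hyperbolic sets $\Lambda$ of $\psi$ of two types:
\begin{enumerate}
\item[(a)] $\Lambda$ is a connected $\CC^1$ submanifold, closed (compact without boundary), with $T\Lambda=E^0$.
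\item[(b)] $k=1$ and $\Lambda$ is a basic set, that is, $\Lambda$ is locally maximal and transitive, and the vector field spans $E^0$.
\end{enumerate}
The following facts are contained in the stable manifold theorems for normally hyperbolic manifolds \cite[Thm.~4.1]{HPS} and for basic sets \cite[Ch.~5 and 6]{FHa}. In case (b) the disks are pieces of the stable and unstable manifolds of orbits in $\Lambda$.

\begin{lemma}\label{lem_im}
A set $\Lambda$ of type (a) or (b) has a compact neighborhood $V$ with these properties.
\begin{enumerate}
\item[(i)] Forward and backward half-orbits in $V$ tend to $\Lambda$, and full orbits in $V$ lie in $\Lambda$.
\item[(ii)] Each $y\in W^s(\Lambda)$ lies in an open $\CC^1$ disk $D^s\subset W^s(\Lambda)$ such that all limit points of $\rmd\psi_t(y)T_yD^s$ for $t\to\infty$ have the form $E^-_a\oplus E^0_a$ with $a\in\Lambda$. Likewise, each $y\in W^u(\Lambda)$ lies in a disk $D^u\subset W^u(\Lambda)$ with limit spaces $E^0_a\oplus E^+_a$ for $t\to-\infty$.
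\item[(iii)] In case (a), the points whose forward orbits stay in $V$ lie in an embedded $\CC^1$ manifold $W^s_{\loc}\subset W^s(\Lambda)$, and their disks $D^s$ can be taken open in $W^s_{\loc}$. The analogous statement holds with $W^u_{\loc}$.
\end{enumerate}
\end{lemma}

\section{The main result}\label{sec_main}

\subsection{Preliminaries and assumptions}

An \emph{$(\eta,T)$-chain} of $\Sigma$ from $x_0$ to $x_n$, $n\ge1$, consists of points $x_i$, controls $u_i$ and times $t_i\ge T$ with $d(\varphi(t_i,x_i,u_i),x_{i+1})<\eta$ for $0\le i<n$. A \emph{chain control set} is a nonempty set $Q$ that is maximal with two properties: it is a union of full trajectories, and any two of its points are joined by $(\eta,T)$-chains for all $\eta,T>0$. We call $Q$ partially hyperbolic if $\QC$ is. Two standard facts will be used.
\begin{enumerate}
\item[(Q1)] $Q$ is compact, and $\QC$ is a connected component of the chain recurrent set of $\Phi$ \cite[Thm.~4.1.4 and App.~B]{CKl}.
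\item[(Q2)] A trajectory with limit points in $Q$ both for $t\to-\infty$ and for $t\to\infty$ lies in $Q$. Indeed, adding it to $Q$ preserves the two defining properties.
\end{enumerate}

Let $Q$ be a partially hyperbolic chain control set. Choose smooth vector fields $g_1,\ldots,g_l$ that span every tangent space. For $0<\ep\le1$ consider
\begin{equation*}
 \Sigma_\ep:\ \dot x=f_0(x)+\sum_{i=1}^mu_if_i(x)+\sum_{j=1}^lw_jg_j(x)=:f_0(x)+B(x)v,
\end{equation*}
with $v=(u,w)\in\VC_\ep=L^\infty(\R,U\tm[-\ep,\ep]^l)$. We identify $u$ with $(u,0)$ and keep the symbols $\varphi$ and $\Phi$. Let $Q_\ep$ be the chain control set of $\Sigma_\ep$ that contains $Q$, with lift $\QC_\ep$ and fibers $Q_\ep(v)$.

\begin{lemma}\label{lem_steer}
There are $\rho_0,L>0$ with the following property. If $u\in\UC$ and $\rho:=d(\varphi(1,x,u),y)\le\rho_0$, then there is $w$, supported in $[0,1]$ and with $\|w\|_\infty\le L\rho$, such that $\varphi(1,x,(u,w))=y$ and
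\begin{equation*}
 d(\varphi(t,x,(u,w)),\varphi(t,x,u))\le L\rho\quad\text{for }0\le t\le1.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\chi^c$ be the flow of $\sum c_jg_j$. The maps $c\mapsto\chi^c_1(a)$, $a\in M$, are submersions at $c=0$. By compactness there is $c$ with $|c|=O(\rho)$ and $\chi^c_1(\varphi(1,x,u))=y$. The curve $\gamma(t)=\chi_t^c(\varphi(t,x,u))$ satisfies the equation of $\Sigma$ on $[0,1]$ up to an error $O(\rho)$, uniformly in $x$ and $u$. Write this error as $\sum w_j(t)g_j(\gamma(t))$ with $w(t)$ of least norm.
\end{proof}

\begin{lemma}\label{lem_ext}
\begin{enumerate}
\item[(i)] The compact sets $\QC_\ep$ decrease to $\QC$ as $\ep\searrow0$. In particular, they are partially hyperbolic for small $\ep$.
\item[(ii)] For each $\ep$ there is $\delta>0$ such that any two points within distance $\delta$ of $Q$ are joined by a trajectory of $\Sigma_\ep$ in positive time.
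\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q'=\bigcap_\ep Q_\ep$. By weak$^*$-compactness, $Q'$ is a union of full trajectories of $\Sigma$. Given $\eta$ and $T$, two points of $Q'$ are joined by an $(\eta/2,T)$-chain of $\Sigma_\ep$. After subdivision its times lie in $[T,2T]$. If $\ep$ is small, setting $w=0$ turns it into an $(\eta,T)$-chain of $\Sigma$. Maximality gives $Q'=Q$, and hence $\bigcap_\ep\QC_\ep=\QC$.

(ii) Join the nearest points of $Q$ by a $(\delta,1)$-chain with times in $[1,2]$, and replace its ends by the given points. All jumps are then $O(\delta)$. Lemma \ref{lem_steer} removes each jump during the preceding unit of time.
\end{proof}

Fix a constant control $u_0\in\UC$ and put $\psi_t=\varphi_{t,u_0}$. The set $Q(u_0)$ is partially hyperbolic for $\psi$, with the splitting $E^i_{u_0,x}$. Up to Theorem \ref{thm_main} we assume:
\begin{enumerate}
\item[(A)] $\Lambda\subset Q(u_0)$ is a $\psi$-invariant set of type (a) or (b) for this splitting, and $W^u(\Lambda)\cap Q(u_0)=\Lambda$.
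\end{enumerate}
With $V$ from Lemma \ref{lem_im}, let
\begin{equation*}
 \Gamma=\{y\in\partial V:\psi_t(y)\in V\text{ for all }t\le0\}.
\end{equation*}
This is a compact subset of $W^u(\Lambda)\setminus\Lambda$, so it misses $Q(u_0)$. By Lemma \ref{lem_ext} we can fix $\ep$ such that $\QC_\ep$ is partially hyperbolic and
\begin{equation}\label{eq_gamma}
 \Gamma\cap Q_\ep(u_0)=\emptyset.
\end{equation}
From now on $\lambda$ denotes the rate in (H1) and (H2) for $\QC_\ep$.

Let $\WC$ be the set of all $v\in\VC_\ep$ that equal $u_0$ outside some bounded interval. It is convex and shift-invariant. For $v\in\WC$ define the \emph{homoclinic fiber}
\begin{equation*}
 H(v)=\{x\in M:\dist(\varphi(t,x,v),\Lambda)\to0\text{ as }t\to\pm\infty\}.
\end{equation*}
Then $\varphi_{t,v}(H(v))=H(\theta_tv)$. By (Q2) we have $H(v)\subset Q_\ep(v)$, and $H(u)\subset Q(u)$ for $u\in\UC\cap\WC$. In particular, (A) gives $H(u_0)=\Lambda$.

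Finally, we introduce a seminorm on $L^\infty(\R,\R^{m+l})$. For $p=(v,x)\in\QC_\ep$ put $b_p(t)=\rmd\varphi_{t,v}(x)^{-1}B(\varphi(t,x,v))$ and
\begin{equation*}
 G_pz=\int_{-\infty}^0P^-_pb_p(t)z(t)\,\rmd t-\int_0^\infty P^+_pb_p(t)z(t)\,\rmd t,\qquad \|z\|_*=\max_{p\in\QC_\ep}|G_pz|.
\end{equation*}
By (H1), the kernel of $G_p$ is bounded by $C_0\rme^{-\lambda|t|}$, with $C_0$ independent of $p$. Thus
\begin{equation}\label{eq_weight}
 \|z\|_*\le C_0\int_\R\rme^{-\lambda|t|}|z(t)|\,\rmd t.
\end{equation}
Regard $TM$ as a subbundle of a trivial bundle. By dominated convergence the kernel, as an element of $L^1$, is continuous in $p$. The kernels therefore form a compact subset of $L^1$. Consequently $\|z_n\|_*\to0$ whenever $z_n$ is bounded and tends to $0$ in the weak$^*$-topology.

\subsection{Statement of results and proofs}

For $v,v'\in\WC$ we write $v_s=(1-s)v+sv'$ and
\begin{equation*}
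 \HC=\{(s,x)\in[0,1]\tm M:x\in H(v_s)\}.
\end{equation*}

\begin{proposition}\label{prop_compact}
The set $\HC$ is compact, and there is $T>0$ such that $\varphi(t,x,v_s)\in V$ for all $|t|\ge T$ and $(s,x)\in\HC$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $Y^\pm$ be the compact set of all $y$ with $\psi_{\pm t}(y)\in Q_\ep$ for every $t\ge0$. By Lemma \ref{lem_im}(i), an orbit in $W^u(\Lambda)\setminus\Lambda$ has a first exit time from $V$, and at that time it lies in $\Gamma$. Hence \eqref{eq_gamma} gives
\begin{equation}\label{eq_noexit}
 W^u(\Lambda)\cap Q_\ep(u_0)=\Lambda.
\end{equation}
On $Y^-\cap W^u(\Lambda)$ the first exit times are bounded below by some $-T_1$. Otherwise the exit points would accumulate at a point of $\Gamma$ whose full orbit lies in $Q_\ep$. Therefore
\begin{equation}\label{eq_back}
 Y^-\cap W^u(\Lambda)=\{y\in Y^-:\psi_t(y)\in V\text{ for all }t\le-T_1\},
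\end{equation}
and this set is compact.

Similarly, $\Lambda$ has an open neighborhood $V_1$ such that forward orbits starting in $V_1\cap Y^+$ stay in $V$. Otherwise there are points of $Y^+$ tending to $\Lambda$ whose forward orbits first leave $V$ at times $t_n\to\infty$. The exit points would again accumulate in $\Gamma\cap Q_\ep(u_0)$. It follows that $Y^+\cap W^s(\Lambda)$ is open in $Y^+$.

\emph{Step 2.} Let $(v,x)\in\QC_\ep$, with $v=u_0$ outside $[-T,T]$. Suppose that $y=\varphi(T,x,v)\in W^s(\Lambda)$, and let $D^s$ be its disk from Lemma \ref{lem_im}(ii). We claim that
\begin{equation}\label{eq_tangent}
 T_yD^s=(E^-\oplus E^0)_{\Phi_T(v,x)}.
\end{equation}
The forward orbit of $(v,x)$ accumulates only on $\{u_0\}\tm\Lambda$. If $\xi\in T_yD^s$ had $P^+\xi\ne0$, then by (H1) and (H2) its normalized forward images would accumulate at a unit vector of some $E^+_{u_0,a}$, $a\in\Lambda$. This contradicts Lemma \ref{lem_im}(ii). The dimensions agree, so \eqref{eq_tangent} follows. In the same way, if $\varphi(-T,x,v)\in W^u(\Lambda)$, its disk $D^u$ is tangent there to $(E^0\oplus E^+)_{\Phi_{-T}(v,x)}$.

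\emph{Step 3.} Let $H^-(v)\supset H(v)$ be the set of all $x\in Q_\ep(v)$ whose trajectory tends to $\Lambda$ as $t\to-\infty$. Put $\HC^-=\{(s,x):x\in H^-(v_s)\}$, and let $v=v'=u_0$ outside $[-T,T]$. For $x\in Q_\ep(v_s)$ we have $\varphi(\pm T,x,v_s)\in Y^\pm$. By Step 1, $\HC^-$ is compact and $\HC$ is open in $\HC^-$.

We show that $H^-(v)=H(v)$ for every $v\in\WC$. Take $v'=u_0$ and let $I=\{s:H^-(v_s)\ne H(v_s)\}$. As the projection of $\HC^-\setminus\HC$, this set is closed. By \eqref{eq_noexit} it does not contain $1$. It suffices to prove that $I$ is open in $[0,1]$.

Let $x\in H^-(v_s)\setminus H(v_s)$. Consider the disk $D^u$ at $\varphi(-T,x,v_s)$ and the disk $D^-$ of Lemma \ref{lem_ss} at $\Phi_T(v_s,x)$. By Step 2, their images at time $0$ meet transversally at $x$. For $s'$ near $s$ there is thus a point $x'$ with
\begin{equation*}
 \varphi(-T,x',v_{s'})\in D^u,\qquad\varphi(T,x',v_{s'})\in D^-.
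\end{equation*}
Its trajectory tends to $\Lambda$ in the past. In the future it is asymptotic to the trajectory of $x$, so it does not tend to $\Lambda$. By (Q2) it lies in $Q_\ep$. Hence $s'\in I$.

Thus $\HC=\HC^-$ is compact for all $v,v'$. The assertion about $V$ follows from \eqref{eq_back} for negative times. For positive times it follows from compactness of $\HC$ and the choice of $V_1$.
\end{proof}

We denote the Hausdorff distance by $d_H$.

\begin{proposition}\label{prop_hom}
Let $v,v'\in\WC$.
\begin{enumerate}
\item[(i)] $H(v)\ne\emptyset$ and $d_H(H(v),H(v'))\le\|v'-v\|_*$.
\item[(ii)] In case (a), $H(v)$ is a $\CC^1$ submanifold diffeomorphic to $\Lambda$, with tangent spaces $E^0_{v,x}$. Locally in $s$, the manifolds $H(v_s)$ are images of embeddings of $\Lambda$ that depend continuously on $s$ in the $\CC^1$-topology. Each $x\in H(v)$ is the initial point of a curve $x_s\in H(v_s)$, $0\le s\le1$, of length at most $\|v'-v\|_*$.
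\end{enumerate}
\end{proposition}

\begin{proof}
Put $z=v'-v$. Take $T$ as in Proposition \ref{prop_compact}, so large that $v=v'=u_0$ outside $[-T,T]$. The map
\begin{equation*}
 \Psi(s,x)=(\varphi(-T,x,v_s),\varphi(T,x,v_s))
\end{equation*}
is $\CC^1$ on $\R\tm M$. Fix $(s,x)\in\HC$, put $p=(v_s,x)$, and let $D^u,D^s$ be the disks at the two components of $\Psi(s,x)$. By variation of constants, the derivatives of these components in direction $(\sigma,\xi)$ are
\begin{equation*}
 \rmd\varphi_{\mp T,v_s}(x)\Bigl(\xi+\sigma\int_0^{\mp T}b_p(t)z(t)\,\rmd t\Bigr).
\end{equation*}
By Step 2 of the preceding proof, they are tangent to $D^u$ and $D^s$ exactly when
\begin{equation*}
 P^-_p\xi=\sigma\int_{-T}^0P^-_pb_p(t)z(t)\,\rmd t,\qquad P^+_p\xi=-\sigma\int_0^TP^+_pb_p(t)z(t)\,\rmd t.
\end{equation*}
In particular, $\Psi(s,\cdot)$ is transverse to $D^u\tm D^s$ at $x$. Near $(s,x)$, the set $\Psi^{-1}(D^u\tm D^s)$ is therefore a $\CC^1$ manifold. Its tangent space at $(s,x)$ is
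\begin{equation}\label{eq_TH}
 \R\,(1,G_pz)\oplus(\{0\}\tm E^0_p),
\end{equation}
and its part over $[0,1]$ is contained in $\HC$.

(i) Let $x_0\in H(v)$ and $\eta>0$. Consider the set of all $s$ for which some $x\in H(v_s)$ satisfies $d(x_0,x)\le s(\|z\|_*+\eta)$. It contains $0$ and is compact by Proposition \ref{prop_compact}. If its maximum were less than $1$, a curve in $\HC$ with initial velocity $(1,G_pz)$ would produce a larger element. So it contains $1$. The estimate follows by symmetry, and the choice $v=u_0$ shows that all homoclinic fibers are nonempty.

(ii) By Lemma \ref{lem_im}(iii) and the choice of $T$, the set $\HC$ is the part of $\Psi^{-1}(W^u_{\loc}\tm W^s_{\loc})$ over $[0,1]$. It is thus a compact $\CC^1$ manifold with boundary and with tangent spaces \eqref{eq_TH}. The projection $\HC\to[0,1]$ is a proper submersion, hence locally trivial by Ehresmann's theorem. Since $H(u_0)=\Lambda$, this proves the first two assertions. The vector field $(1,G_{(v_s,x)}z)$ is continuous and tangent to $\HC$. By Peano's theorem and compactness, it has an integral curve from $(0,x)$ to the level $s=1$. This gives the required curve.
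\end{proof}

The estimate in (i) does not depend on the length of the interval where the controls differ from $u_0$. This allows us to reach arbitrary controls. For $u\in\UC$, let $u^n$ equal $u$ on $[-n,n]$ and $u_0$ elsewhere.

\begin{proposition}\label{prop_limit}
For all $u,u'\in\UC$ we have $Q(u)=\lim_nH(u^n)$ in the Hausdorff metric and $d_H(Q(u),Q(u'))\le\|u-u'\|_*$. Moreover, there is $\delta>0$ such that every full trajectory of $\Sigma$ within distance $\delta$ of $Q$ lies in $Q$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop_hom}(i) and \eqref{eq_weight}, the nonempty compact sets $H(u^n)$ converge to a set $\hat H(u)$, and $d_H(\hat H(u),\hat H(u'))\le\|u-u'\|_*$. Since $H(u^n)\subset Q(u^n)$ and $\QC$ is closed, $\hat H(u)\subset Q(u)$.

Take $\delta$ from Lemma \ref{lem_ext}(ii), and let $\varphi(\R,x,u)$ stay within distance $\delta$ of $Q$. It remains to show that $x\in\hat H(u)$. Using $\Sigma_\ep$, steer from a point of $\Lambda$ to $\varphi(-n,x,u)$, and from $\varphi(n,x,u)$ to a point of $\Lambda$. Apply $u_0$ before the first and after the second of these transfers. This yields $v^n\in\WC$ with $v^n=u$ on $[-n,n]$ and $x\in H(v^n)$. Hence
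\begin{equation*}
 \dist(x,H(u^n))\le\|v^n-u^n\|_*=O(\rme^{-\lambda n}).\qedhere
\end{equation*}
\end{proof}

In particular, $Q(u)=H(u)$ for $u\in\UC\cap\WC$. A Hausdorff limit of manifolds need not be a manifold, since different sheets may merge. We now exclude this in case (a).

Choose $r>0$ so small that the following holds for every $p=(v,x)\in\QC_\ep$. On the ball of radius $3r$, the map $\exp_x$ is a chart that distorts lengths by a factor at most $3/2$. In this chart, $E^0_{v,y}$ is the graph of a linear map $E^0_p\to(E^0_p)^\perp$ of norm at most $1/2$, for all $y\in Q_\ep(v)$ with $d(x,y)<3r$.

Let $x\in H(v)$. In the chart, the orthogonal projection of $H(v)$ to $E^0_p$ is a local diffeomorphism. Radial segments of length $r$ can be lifted, because their lifts have length less than $2r$ and $H(v)$ is a closed manifold. So $H(v)$ contains a \emph{plaque} $D(v,x)$, namely a $\CC^1$ graph through $x$, of slope at most $1/2$, over the closed $r$-ball of $E^0_p$.

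Let $d_v$ be the intrinsic distance of $H(v)$. We call $x,y\in H(v)$ \emph{linked} if $d_v(x,y)<r$. A path from $x$ of length less than $r$ cannot reach the boundary of the plaque. Therefore
\begin{equation}\label{eq_link}
 x,y\text{ linked}\quad\Rightarrow\quad y\in D(v,x)\ \text{ and }\ d_v(x,y)\le2d(x,y).
\end{equation}
This has the following consequence.
\begin{enumerate}
\item[(L)] Let $a\mapsto v_a$ be a segment or a piece of a shift orbit in $\WC$. Let $x_a,y_a\in H(v_a)$ be continuous in $a$, with $d(x_a,y_a)<r/4$. If they are linked for one $a$, then they are linked for all $a$.
\end{enumerate}
Indeed, $H(v_a)$ varies continuously in the $\CC^1$ sense, by Proposition \ref{prop_hom}(ii) or by $H(\theta_tv)=\varphi_{t,v}(H(v))$. So $d_{v_a}(x_a,y_a)$ is continuous, and by \eqref{eq_link} it takes no value in $[r/2,r)$.

\begin{proposition}\label{prop_sep}
In case (a) there is $\delta_1\in(0,r/2)$ such that, for all $u\in\UC\cap\WC$, any two points of $H(u)$ at distance less than $\delta_1$ are linked.
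\end{proposition}

\begin{proof}
\emph{Step 1.} Since $H(u_0)=\Lambda$ is compact and embedded, there is $\kappa\in(0,r/40)$ such that points of $\Lambda$ at distance less than $10\kappa$ are linked. If $v\in\WC$ and $\|v-u_0\|_*<\kappa$, then points of $H(v)$ at distance less than $8\kappa$ are linked. To see this, move both points to $\Lambda$ along the curves of Proposition \ref{prop_hom}(ii) and apply (L). By \eqref{eq_weight}, this applies to $v=\theta_tu$ whenever $u\in\WC$ and $|t|$ is large.

\emph{Step 2.} Let $u\in\UC\cap\WC$, and let $x(t),y(t)\in H(\theta_tu)$ be two trajectories for $u$ with $d(x(1),y(1))<\delta_1$. By shift invariance it suffices to show that $x(1)$ and $y(1)$ are linked. If $\delta_1$ is small, independently of $u$, then Lemma \ref{lem_steer} and \eqref{eq_weight} provide $v=(u,w)\in\WC$ and a trajectory $c(t)$ for $v$ such that
\begin{gather*}
 c(t)=x(t)\ \text{ for }t\le0,\qquad c(t)=y(t)\ \text{ for }t\ge1,\\
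 d(c(t),x(t))<\kappa\ \text{ for }t\le1,\qquad\|\theta_t(v-u)\|_*<\kappa\ \text{ for all }t.
\end{gather*}
In particular $c(t)\in H(\theta_tv)$. Put $v_s=(1-s)v+su$.

A \emph{descent at time $t$} is a continuous curve $q_s\in H(\theta_tv_s)$, $0\le s\le1$, with $q_0=c(t)$ and $d(q_s,c(t))<\kappa$ for all $s$. Descents exist at every time by Proposition \ref{prop_hom}(ii). By (L), two descents at the same time have linked endpoints, whose intrinsic distance is less than $4\kappa$ by \eqref{eq_link}. If $q_s$ is a descent at time $t$, then
\begin{equation}\label{eq_descent}
 s\mapsto\varphi(t'-t,q_s,\theta_tv_s)
\end{equation}
is a descent at time $t'$ for all $t'$ close to $t$.

\emph{Step 3.} For $t\le1$, the endpoint $q_1\in H(\theta_tu)$ of a descent satisfies $d(q_1,x(t))<2\kappa$. Consider the statement that $q_1$ is linked to $x(t)$. If it holds for one descent at time $t$, it holds for all of them, because the intrinsic distances to $x(t)$ are then less than $8\kappa<r$. Its truth value is locally constant in $t$, by \eqref{eq_descent} and (L). By Step 1 it is true for very negative $t$. Hence it is true at $t=1$.

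The same argument on $[1,\infty)$, starting from large $t$, shows that the endpoint of a descent at time $1$ is linked to $y(1)$. By \eqref{eq_link},
\begin{equation*}
 d_{\theta_1u}(x(1),y(1))<4\kappa+2\kappa<r.\qedhere
\end{equation*}
\end{proof}

We can now prove the structure theorem.

\begin{theorem}\label{thm_main}
Let $Q$ be a partially hyperbolic chain control set of $\Sigma$, and let $u_0\in\UC$ be constant. Let $\Lambda\subset Q(u_0)$ be a nonempty invariant set of the flow of $u_0$ such that
\begin{enumerate}
\item[(a)] $\Lambda$ is a closed connected $\CC^1$ submanifold with $T_x\Lambda=E^0_{u_0,x}$, or
\item[(b)] $\dim E^0=1$ and $\Lambda$ is a basic set without equilibria.
\end{enumerate}
Assume that $W^u(\Lambda)\cap Q(u_0)=\Lambda$ or $W^s(\Lambda)\cap Q(u_0)=\Lambda$. Then:
\begin{enumerate}
\item[(i)] $Q(u_0)=\Lambda$, all fibers are nonempty, and $u\mapsto Q(u)$ is continuous from the weak$^*$-topology to the Hausdorff metric. There are $C_0,\lambda>0$ with
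\begin{equation*}
 d_H(Q(u),Q(u'))\le C_0\int_\R\rme^{-\lambda|t|}|u(t)-u'(t)|\,\rmd t\quad\text{for all }u,u'\in\UC.
\end{equation*}
\item[(ii)] $Q$ has a neighborhood in which every full trajectory belongs to $Q$. In particular, $\QC$ is an isolated invariant set.
\item[(iii)] In case (a), each $Q(u)$ is a $\CC^1$ submanifold with tangent spaces $E^0_{u,x}$. There are $\CC^1$ embeddings $e_u:\Lambda\to M$ with image $Q(u)$ that depend continuously on $u\in\UC$ in the $\CC^1$-topology. Hence
\begin{equation*}
 \UC\tm\Lambda\to\QC,\qquad(u,a)\mapsto(u,e_u(a)),
\end{equation*}
is a homeomorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
Time reversal preserves chain recurrent components and exchanges $W^s$ with $W^u$. We may therefore assume (A). Statements (i) and (ii) follow from Proposition \ref{prop_limit} and the properties of $\|\cdot\|_*$. We prove (iii) in three steps.

\emph{Step 1.} Let $(u,x)\in\QC$, and choose $x_n\in H(u^n)$ with $x_n\to x$. By the Arzel\`a--Ascoli theorem, a subsequence of the plaques $D(u^n,x_n)$ converges to a graph $D(u,x)\subset Q(u)$ over the $r$-ball of $E^0_{u,x}$. The plaques are tangent to the continuous bundle $E^0$. So the convergence is $\CC^1$, and the limit is tangent to $E^0$.

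A point $y\in Q(u)$ with $d(x,y)<\delta_1$ is a limit of points $y_n\in H(u^n)$. For large $n$ these lie in $D(u^n,x_n)$, by Proposition \ref{prop_sep} and \eqref{eq_link}. Thus
\begin{equation}\label{eq_plaque}
 \{y\in Q(u):d(x,y)<\delta_1\}\subset D(u,x)\subset Q(u).
\end{equation}
Hence $Q(u)$ is a closed $\CC^1$ submanifold with tangent spaces $E^0_{u,x}$. As a Hausdorff limit of connected sets, it is connected.

\emph{Step 2.} Fix $u\in\UC$ and a $\CC^1$ retraction $\pi$ of a neighborhood of $Q(u)$ onto $Q(u)$. By (i) and continuity of $E^0$, the map $\pi:Q(u')\to Q(u)$ is defined and is a local diffeomorphism for $u'$ near $u$. It is onto, since $Q(u')$ is compact and $Q(u)$ is connected.

It is also injective for $u'$ near $u$. Otherwise there are $u_n\to u$ and distinct $x_n,y_n\in Q(u_n)$ with $\pi(x_n)=\pi(y_n)$. Along a subsequence both converge to points of $Q(u)$, and the limits are the same point $x$ because $\pi$ is a retraction. Let $\xi$ be a limit point of the unit vectors $\exp_{x_n}^{-1}(y_n)/d(x_n,y_n)$. Then $\rmd\pi(x)\xi=0$. By \eqref{eq_plaque}, $y_n\in D(u_n,x_n)$ for large $n$, so $\xi\in E^0_{u,x}$. This is impossible, since $\rmd\pi(x)$ is the identity on $E^0_{u,x}$.

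The inverse $(\pi|_{Q(u')})^{-1}$ is continuous in $u'$ in the uniform topology, by compactness of $\QC$. Its derivative is $(\rmd\pi|_{E^0})^{-1}$, so the continuity holds in the $\CC^1$-topology as well.

\emph{Step 3.} Consider the pairs $(u,e)$ in which $e$ is a $\CC^1$ embedding of $\Lambda$ with image $Q(u)$. By Step 2 and connectedness of $\UC$, they form a locally trivial principal bundle over $\UC$, whose group is the group of $\CC^1$ diffeomorphisms of $\Lambda$. The base is compact, metrizable and convex, hence contractible. A bundle over such a base is trivial \cite[Cor.~11.6]{Ste}. A global section gives the embeddings $e_u$. The map in (iii) is then a continuous bijection of compact metric spaces.
\end{proof}

For the two corollaries, note that the vector field $f$ of a constant control $u_0$ satisfies $\rmd\psi_t(x)f(x)=f(\psi_t(x))$. On $Q(u_0)$ its components $P^\pm f$ are therefore invariant and bounded, and by (H1) they vanish. Thus
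\begin{equation}\label{eq_f}
 f(x)\in E^0_{u_0,x}\quad\text{for all }x\in Q(u_0).
\end{equation}

\begin{corollary}\label{cor_zero}
Let $Q$ be any chain control set of $\Sigma$ that is uniformly hyperbolic without center bundle. Then $\QC$ is isolated and is the graph of a continuous map $\UC\to Q$.
\end{corollary}

\begin{proof}
A uniformly hyperbolic splitting is automatically continuous \cite[Lem.~6.4]{Ka1}, and its dimensions are constant by (Q1). Let $u_0$ be constant. By \eqref{eq_f}, $Q(u_0)$ consists of equilibria. So Theorem \ref{thm_main} applies to $\Lambda=\{a\}$ for any $a\in Q(u_0)$, and we only have to show that $Q(u_0)\ne\emptyset$.

Let $\ep$ be so small that $\QC_\ep$ is uniformly hyperbolic. By Lemma \ref{lem_ext}(ii), there is a $\tau$-periodic control $v\in\VC_\ep$ with a $\tau$-periodic trajectory through a point of $Q$. Put $v_s=(1-s)v+su_0$. Let $I$ be the set of all $s\in[0,1]$ such that $\varphi_{\tau,v_s}$ has a fixed point in $Q_\ep(v_s)$. This set is closed, and it contains $0$ by (Q2).

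Each of these fixed points is hyperbolic. By the implicit function theorem it continues to a curve $x_{s'}$ of fixed points for $s'$ near $s$. The periodic points $(v_{s'},x_{s'})$ form a connected subset of the chain recurrent set, and so they lie in $\QC_\ep$ by (Q1). Hence $I$ is open, and $1\in I$. Thus $Q_\ep(u_0)\ne\emptyset$ for all small $\ep$, and Lemma \ref{lem_ext}(i) gives $Q(u_0)\neq\emptyset$.
\end{proof}

\begin{corollary}\label{cor_one}
Let $Q$ be a partially hyperbolic chain control set with $\dim E^0=1$. Suppose that $Q(u_0)$ is nonempty and contains no equilibrium, for some constant $u_0$. Then $Q(u_0)$ is a basic set, and Theorem \ref{thm_main}(i) and (ii) hold with $\Lambda=Q(u_0)$. If this basic set is a periodic orbit, then $\QC\cong\UC\tm S^1$.
\end{corollary}

\begin{proof}
By \eqref{eq_f}, $Q(u_0)$ is a hyperbolic set of $\psi$. By (Q2) it contains every orbit that tends to it in both time directions. So it has local product structure and is locally maximal. By the spectral decomposition theorem, the restriction of a flow to such a set has finitely many chain recurrent components, each of them a basic set \cite[Ch.~5 and 6]{FHa}. They form a Morse decomposition of $Q(u_0)$, so one of them, say $\Lambda$, is an attractor in $Q(u_0)$. Then $W^u(\Lambda)\cap Q(u_0)=\Lambda$, and Theorem \ref{thm_main} applies. A periodic orbit is also of type (a).
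\end{proof}

\begin{remark}
The condition on $W^u(\Lambda)$ holds whenever $\Lambda$ is open in $Q(u_0)$, and it is implied by conclusion (i). It cannot be omitted: take a transitive Anosov flow, $U=\{0\}$, $Q=M$ and a closed orbit $\Lambda$.

Partial hyperbolicity alone does not make the fibers homeomorphic. Consider $\dot x=x-x^3+u$, $\dot y=-y$ with $U=[-1,1]$ on the trapping region $[-2,2]^2$, extended to a closed surface. If $a^3-a=1$, then $Q=[-a,a]\tm\{0\}$ is a chain control set. It is partially hyperbolic with $E^0=TM$, and also with a one-dimensional center if $-y$ is replaced by $-5y$. Here $Q(0)$ is a segment and $Q(1)$ is a point.

For a basic set with more than one orbit we prove continuity of the fibers only. We do not claim that they are all homeomorphic.
\end{remark}

\section{Application to invariance entropy}\label{sec_entropy}

For a compact set $K\subset Q$, let $r_{\inv}(\tau,K,Q)$ be the least number of controls such that each point of $K$ is kept in $Q$ during $[0,\tau]$ by one of them. The invariance entropy is $h_{\inv}(K,Q)=\limsup_{\tau\to\infty}\tau^{-1}\log r_{\inv}(\tau,K,Q)$.

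Without center bundle, the formula of \cite[Thm.~5.4]{DK1} for this quantity assumes that $\QC$ is a graph. Corollary \ref{cor_zero} shows that this assumption always holds. With a center bundle we obtain the following bound. Write $J^+(u,x)=|\det\rmd\varphi_{1,u}(x)|_{E^+_{u,x}}|$. Let $\mu$ range over the $\Phi_1$-invariant probability measures on $\QC$, and let $h_\mu(\varphi)$ be the entropy of $\Phi_1$ relative to $\theta_1$.

\begin{theorem}
In the situation of Theorem \ref{thm_main}, assume that the $f_i$ are $\CC^2$ and that $U$ is not a single point. Assume also that for every $\eta>0$ there is $C_\eta$ with $\|\rmd\varphi_{t,u}(x)|_{E^0_{u,x}}\|\le C_\eta\rme^{\eta t}$ for all $t\ge0$ and $(u,x)\in\QC$. Then every compact $K\subset Q$ of positive volume satisfies
\begin{equation}\label{eq_entropy}
 h_{\inv}(K,Q)\ge\inf_\mu\Bigl(\int\log J^+\,\rmd\mu-h_\mu(\varphi)\Bigr).
\end{equation}
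In case (a), $h_\mu(\varphi)=0$ for all $\mu$, and so $h_{\inv}(K,Q)\ge\inf_\mu\int\log J^+\,\rmd\mu$.
\end{theorem}

\begin{proof}
Kawan and Da Silva \cite[Thm.~2.1]{KDS} prove \eqref{eq_entropy} for $\CC^2$ systems with infinite control range and compact sets $Q$ with four properties:
\begin{itemize}
\item $Q$ is a union of full trajectories;
\item over $\QC$ there is an invariant splitting into a uniformly expanding bundle and a bundle of uniformly subexponential growth;
\item $u\mapsto Q(u)$ is lower semicontinuous;
\item all full trajectories in some neighborhood of $Q$ lie in $Q$.
\end{itemize}
The first two hold by assumption, with the splitting $E^+\oplus(E^-\oplus E^0)$. The last two follow from Theorem \ref{thm_main}(i) and (ii).

In case (a), the maps $\varphi_{j,u}\circ e_u:\Lambda\to M$, $0\le j\le n$, have Lipschitz constants $O(\rme^{\eta n})$, uniformly in $u$. For fixed $\delta>0$, the fiber $Q(u)$ therefore has an $(n,\delta)$-spanning set with $O(\rme^{k\eta n})$ points. Since $\eta$ is arbitrary, every fiber has zero topological entropy. The relative variational principle \cite{LWa} bounds $h_\mu(\varphi)$ by the supremum of these entropies.
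\end{proof}

\begin{thebibliography}{99}
\bibitem{ADS} V.~Ayala, A.~Da Silva. On the structural properties of the bounded control set of a linear control system. arXiv:2002.00436.
\bibitem{BDV} C.~Bonatti, L.~J.~D\'iaz, M.~Viana. \emph{Dynamics Beyond Uniform Hyperbolicity}. Springer, 2005.
\bibitem{BSM} C.~J.~Braga Barros, L.~A.~B.~San Martin. Chain transitive sets for flows on flag bundles. Forum Math. 19 (2007), 19--60.
\bibitem{CDu} F.~Colonius, W.~Du. Hyperbolic control sets and chain control sets. J. Dynam. Control Systems 7 (2001), 49--59.
\bibitem{CKl} F.~Colonius, W.~Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{Cop} W.~A.~Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Math. 629, Springer, 1978.
\bibitem{DK1} A.~Da Silva, C.~Kawan. Invariance entropy of hyperbolic control sets. Discrete Contin. Dyn. Syst. 36 (2016); arXiv:1408.2416.
\bibitem{DK2} A.~Da Silva, C.~Kawan. Lyapunov exponents and partial hyperbolicity of chain control sets on flag manifolds. arXiv:1803.05292.
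\bibitem{DLS} A.~Delshams, R.~de la Llave, T.~M.~Seara. Geometric properties of the scattering map of a normally hyperbolic invariant manifold. Adv. Math. 217 (2008), 1096--1153.
\bibitem{Eld} J.~Eldering. Persistence of noncompact normally hyperbolic invariant manifolds in bounded geometry. arXiv:1204.1310.
\bibitem{Fen} N.~Fenichel. Persistence and smoothness of invariant manifolds for flows. Indiana Univ. Math. J. 21 (1971), 193--226.
\bibitem{FHa} T.~Fisher, B.~Hasselblatt. \emph{Hyperbolic Flows}. European Mathematical Society, 2019.
\bibitem{HPS} M.~W.~Hirsch, C.~C.~Pugh, M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Math. 583, Springer, 1977.
\bibitem{Ka1} C.~Kawan. \emph{Invariance Entropy for Deterministic Control Systems}. Lecture Notes in Math. 2089, Springer, 2013.
\bibitem{Ka2} C.~Kawan. On the structure of uniformly hyperbolic chain control sets. Systems Control Lett. 90 (2016), 71--75; arXiv:1510.02042.
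\bibitem{Ka3} C.~Kawan. Uniformly hyperbolic control theory. arXiv:1511.08138.
\bibitem{Ka4} C.~Kawan. Control of chaos with minimal information transfer. arXiv:2003.06935.
\bibitem{KDS} C.~Kawan, A.~Da Silva. Invariance entropy for a class of partially hyperbolic sets. Math. Control Signals Systems 30 (2018); arXiv:1711.01181.
\bibitem{LWa} F.~Ledrappier, P.~Walters. A relativised variational principle for continuous transformations. J. London Math. Soc. 16 (1977), 568--576.
\bibitem{Ste} N.~Steenrod. \emph{The Topology of Fibre Bundles}. Princeton University Press, 1951.
\end{thebibliography}

\end{document}
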